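\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\begin{document}

\title{Markets with Imperfectly Discerning Consumers: A Short Proof of the
Bellman Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antler and Spiegler (2024) study a market in which consumers use coarse
models to infer hidden charges from prices. Their main theorem concerns the
limit in which consumers' valuations coincide. If twice the surplus from
trade exceeds the range of the potential charge and falls short of its
minimum, there is a unique interior equilibrium, and it solves a Bellman
equation. I give a shorter proof that uses no fixed-point theorem. A
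descending auction constructs the equilibrium in finitely many rounds. Its
prices stay within the range of rational-expectations prices, and the
theorem's hypothesis says precisely that all such prices are interior.
\end{abstract}

\section{Introduction}

Since Walras, economists have pictured competitive equilibrium as the work
of an auctioneer who adjusts prices until markets clear. The picture rarely
yields a proof, because clearing one market disturbs those that were cleared
before it. Existence is usually obtained from a fixed-point theorem instead.

The model of Antler and Spiegler (2024), henceforth AS, appears to be a case
in point. Firms collect a visible price and a hidden, state-dependent add-on
charge. Consumers forecast the charge with models that lump several states
together, so demand in one state depends on prices in others. The main
theorem of AS (their Proposition 2) concerns the limit in which all
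consumers value the product equally. It assumes that twice the surplus from
trade exceeds the range of the potential charge and falls short of its
minimum. It concludes that exactly one equilibrium is \textit{interior},
meaning that in every state some firms enter and others do not. The expected
charges solve a Bellman equation and lie between their extreme
rational-expectations values.

AS obtain a solution of the Bellman equation from the contraction mapping
theorem. Most of their proof then goes into showing that this solution is
interior. They bound it from above and from below, and use the bounds in two
arguments by contradiction.

In this paper I prove the same theorem by letting the auctioneer do the
work. There are two observations. First, the product's value net of the
expected charge is the \textit{midpoint} between its price and its
rational-expectations price. Averaging cannot take prices outside the range
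of rational-expectations prices, and the hypothesis of the theorem says
exactly that every price in this range is interior in every state. This
removes the separate estimates and both arguments by contradiction.

Second, a consumer's willingness to pay is the same in all the states that
he lumps together, and depends only on the prices in those states. Let the
auctioneer lower all prices together, and freeze them in such a group of
states as soon as the consumer is willing to buy there. Nothing that happens
later can disturb this consumer, so no market needs to be reopened. This
replaces the fixed-point theorem. From the original argument I retain only
the inequality that gives uniqueness.

The proof starts from the primitives and uses no result of AS. It also
computes the equilibrium, with at most one round per state.

\section{The Model}

The model and notation are those of AS. There is a finite set of states
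$\Theta\subseteq\Theta_1\times\cdots\times\Theta_n$, with a full-support
prior $\mu$. Expectations $E$ are taken with respect to $\mu$. A
\textit{price function} $h$ assigns a headline price to every
state.\bigskip

\noindent\textit{Supply}

\noindent The potential add-on is a one-to-one function
$S:\Theta\rightarrow\mathbb{R}_{++}$, with extreme values $S^{\min}$ and
$S^{\max}$. A unit mass of firms have production cost $c$ and types
$\pi\sim U[0,1]$. In state $\theta$, type $\pi$ collects the add-on
$\pi S(\theta)$, and it enters if and only if
$h(\theta)+\pi S(\theta)\geq c$. Both entrants and non-entrants have
positive mass exactly when
\begin{equation}
c-S(\theta)<h(\theta)<c.  \label{interior}
\end{equation}
Call $h$ \textit{interior} if this holds in every state. Supply is then
$1-(c-h(\theta))/S(\theta)$. The entrants' add-ons are uniform on
$[c-h(\theta),S(\theta)]$, with mean
\begin{equation}
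\bar q(\theta)=\frac{S(\theta)+c-h(\theta)}{2}.  \label{addon}
\end{equation}

\noindent\textit{Demand}

\noindent There is a nonempty collection $\mathcal{M}$ of cognitive types
$M\subseteq\{1,\ldots,n\}$, each with a mass of consumers greater than one.
Within each type, valuations have an atomless distribution on
$[v^{\ast}-\varepsilon,v^{\ast}+\varepsilon]$. The surplus
$\Delta=v^{\ast}-c$ is positive. A type-$M$ consumer attends only to the
variables $\theta_M=(\theta_i)_{i\in M}$. On seeing the price $\phi$, he
expects the add-on
\begin{equation}
\sum_{\theta_M}\mu(\theta_M\mid h=\phi)\,E[\bar q\mid\theta_M].
\label{forecast}
\end{equation}
He buys if and only if his valuation covers $\phi$ plus this forecast. The
type $M=\{1,\ldots,n\}$ is called \textit{rational}.\bigskip

\noindent\textit{Equilibrium}

\noindent For $\varepsilon>0$, an \textit{interior equilibrium} is an
interior price function under which demand equals supply in every state.

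\subsection{Information Revelation and the Limit Economy}

The theorem concerns the limit $\varepsilon\rightarrow0$. The following
lemma derives the equilibrium condition for this limit. Its first assertion
is Proposition 1 of AS, and the argument for it is theirs.

\begin{lemma}
\label{reveal}Let $\varepsilon>0$. Every interior equilibrium $h$ is
one-to-one, and $h(\theta)$ is within $\varepsilon$ of
$v^{\ast}-\min_{M\in\mathcal{M}}E[\bar q\mid\theta_M]$ for every $\theta$.
\end{lemma}

\begin{proof}
Two states with the same price $\phi$ have the same demand, and hence the
same supply $1-(c-\phi)/S$. Since $\phi<c$ and $S$ is one-to-one, they are
the same state. The forecast (\ref{forecast}) in state $\theta$ is therefore
$E[\bar q\mid\theta_M]$. If the price were more than $\varepsilon$ above the
stated value, nobody would buy. If it were more than $\varepsilon$ below, an
entire cognitive type would buy. Neither matches a supply in $(0,1)$.
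\end{proof}

Accordingly, an interior equilibrium of the \textit{limit economy} is an
interior price function that satisfies
\begin{equation}
h(\theta)=v^{\ast}-\min_{M\in\mathcal{M}}E[\bar q\mid\theta_M]
\qquad\text{for every }\theta.  \label{limit}
\end{equation}
This is the condition that AS use (their equation (9)), and their theorem is
a statement about its interior solutions. Forecasts keep the form they have
under revealing prices, even if two prices coincide in the limit. Section 6
comments on this convention.

\subsection{The Rational Expectations Price}

Define
\[
r(\theta)=c+2\Delta-S(\theta),
\]
and let $r^{\min}$ and $r^{\max}$ be the extreme values of $r$. Since
$2v^{\ast}-c=c+2\Delta$, equation (\ref{addon}) can be written as
\begin{equation}
v^{\ast}-\bar q(\theta)=\frac{r(\theta)+h(\theta)}{2}.  \label{midpoint}
\end{equation}
When all consumers are rational, (\ref{limit}) becomes $h=(r+h)/2$, that is,
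$h=r$. Thus $r$ is the rational-expectations price, and (\ref{midpoint}) is
the midpoint property mentioned in the Introduction.

\section{Analysis}

Each type $M\in\mathcal{M}$ partitions $\Theta$ according to the value of
$\theta_M$. Call the members of these partitions \textit{cells}, and call
$E[(r+h)/2\mid C]$ the \textit{bid} of the cell $C$ under $h$. By
(\ref{midpoint}), condition (\ref{limit}) says that the price in each state
is the highest bid among the cells that contain it:
\begin{equation}
h(\theta)=\max_{C\ni\theta}E\left[\frac{r+h}{2}\;\Big|\;C\right]
\qquad\text{for every }\theta.  \label{auction}
\end{equation}
Here is the theorem of AS.

\begin{proposition}
\label{main}Assume that
\begin{equation}
S^{\max}-S^{\min}<2\Delta<S^{\min}.  \label{condition}
\end{equation}
Then the limit economy has exactly one interior equilibrium. Its expected
add-on is the unique solution of
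\begin{equation}
\bar q(\theta)=\frac12\left[S(\theta)-\Delta+\min_{M\in\mathcal{M}}
E[\bar q\mid\theta_M]\right],  \label{bellman}
\end{equation}
and it takes values in $[S^{\min}-\Delta,\,S^{\max}-\Delta]$.
\end{proposition}

\begin{proof}
Let (\ref{addon}) define $\bar q$ for every $h\in\mathbb{R}^{\Theta}$. Under
this invertible substitution, (\ref{limit}), (\ref{auction}) and
(\ref{bellman}) are the same equation. It suffices to show that
(\ref{auction}) has exactly one solution, and that its values lie in
$[r^{\min},r^{\max}]$. Indeed, (\ref{condition}) reads
\[
c-S^{\min}<r^{\min}\quad\text{and}\quad r^{\max}<c,
\]
so such a solution satisfies (\ref{interior}). By (\ref{midpoint}), its
add-on lies between $v^{\ast}-r^{\max}=S^{\min}-\Delta$ and
$v^{\ast}-r^{\min}=S^{\max}-\Delta$.\medskip

\textit{Existence.} Start with all states open, at the common price
$\phi=r^{\max}$. No bid exceeds this price. Lower the common price $\phi$ of
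the open states until it first equals the bid of a cell that contains an
open state (this may happen at once). This occurs at some
$\phi\geq r^{\min}$, because bids are affine in $\phi$, and they are at
least $r^{\min}$ as long as all prices are. Close the open states of one
such cell, freezing their price at $\phi$. Continue from $\phi$ with the
remaining open states. After at most $|\Theta|$ rounds all states are
closed, at prices in $[r^{\min},r^{\max}]$.

When $\theta$ is closed, no cell that contains it bids more than
$h(\theta)$, and the cell that closes it bids exactly $h(\theta)$. Both
facts persist. No bid rises later, because prices only fall. The closing
cell's bid does not change, because all its prices are frozen. Hence the
final prices solve (\ref{auction}).\medskip

\textit{Uniqueness.} Let $g$ and $h$ solve (\ref{auction}), and put
$k=\max_\theta|g(\theta)-h(\theta)|$. Each cell's bids under $g$ and $h$
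differ by at most $k/2$, and so do the highest bids in each state. Thus
$k\leq k/2$, and $g=h$.
\end{proof}

The existence and uniqueness steps make no use of (\ref{condition}). This
has three consequences, which are verified in the Appendix.

\begin{corollary}
\label{extras}Without assuming (\ref{condition}), let $h$ be the solution of
(\ref{auction}).\medskip\newline
$(i)$ If the limit economy has an interior equilibrium, it is $h$, and its
prices lie in $[r^{\min},r^{\max}]$.\medskip\newline
$(ii)$ If $\mathcal{M}$ contains the rational type, the conclusions of
Proposition \ref{main} hold whenever $0<2\Delta<S^{\min}$.\medskip\newline
$(iii)$ For $\varepsilon>0$, any interior equilibrium is within
$2\varepsilon$ of $h$ in every state.
\end{corollary}

The price bounds in $(i)$ appear in Proposition 5 of AS, under the
additional assumption that a rational type is present.

\subsection{An Example with Two State Variables}

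AS solve the following example by guessing which type buys in each state.
The auction requires no guess. Let $\mu$ be uniform on
$\Theta=\{00,01,10\}$, and let $\mathcal{M}$ consist of all subsets of
$\{1,2\}$. Writing states as subscripts, assume
$2\Delta<S_{00}<S_{01}<S_{10}$, so that $r_{00}>r_{01}>r_{10}$. The cells
are the three singletons, $\{00,01\}$, $\{00,10\}$ and $\Theta$.

The singleton $\{00\}$ closes its state at once, at $h_{00}=r_{00}$. In the
second round, the other singletons would stop the auction at $r_{01}$ and
$r_{10}$, and the three larger cells would stop it at
\[
\frac{2r_{00}+r_{01}}{3},\qquad\frac{2r_{00}+r_{10}}{3},\qquad
\frac{2r_{00}+r_{01}+r_{10}}{4}.
\]
The highest of these five numbers gives $h_{01}=(2r_{00}+r_{01})/3$. The
last round is decided between $\{00,10\}$ and $\Theta$, and gives
\[
h_{10}=\max\left\{\frac{2r_{00}+r_{10}}{3},\;
\frac{4h_{01}+r_{10}}{5}\right\}.
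\]
These prices are interior by Corollary \ref{extras}$(ii)$. The first term
attains the maximum exactly when $S_{10}-S_{01}\leq S_{01}-S_{00}$. In that
case we recover the solution that AS find for $S_{01}\approx S_{10}$.
Otherwise the type $M=\emptyset$ buys in state $10$.

\section{More General Subjective Models}

AS also consider consumers whose models are perfect directed acyclic graphs.
Their Lemma 1 shows that, under revealing prices, a consumer with graph $G$
has the forecast
$\sum_{\theta'}\beta_G(\theta'\mid\theta)\bar q(\theta')$, where $\beta_G$
is a stochastic matrix determined by $G$ and $\mu$. The next result takes
arbitrary stochastic matrices as given. That lemma is needed only to
interpret it in terms of graphs.

\begin{proposition}
\label{general}Assume (\ref{condition}), and let
$(\beta_G)_{G\in\mathcal{G}}$ be a nonempty finite family of stochastic
matrices on $\Theta$. Proposition \ref{main} remains true when the minimum
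in (\ref{limit}) and (\ref{bellman}) is replaced by
$\min_{G\in\mathcal{G}}\sum_{\theta'}\beta_G(\theta'\mid\theta)
\bar q(\theta')$.
\end{proposition}

The midpoint property does the same work as before. However, these forecasts
need not come from partitions, so the auctioneer may have to revisit a
state. In the Appendix, a decreasing sequence of price functions takes the
place of the finite auction.

\section{Related Literature}

The model, Proposition \ref{main} and its extension to causal models are due
to AS. Their revisions of December 2024 and April 2025 retain the Bellman
characterization. All numbering and comparisons here refer to the September
2024 version, whose proof is the only one I have seen.

Equation (\ref{auction}) has the form of the asset-pricing equation of
Harrison and Kreps (1978), with dividend $r$ and discount factor $1/2$: the
price is the most optimistic discounted expectation of dividend plus price.
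Eyster and Piccione (2013), whom AS identify as their closest precedent,
study such an equation for traders with coarse theories. In those papers the
expectation concerns the next period's state. Here it concerns the current
state, which is why a cell's bid depends only on prices inside the cell.

Moving all unfrozen coordinates together, and freezing those in the first
constraint that binds, is the device behind the algorithm for max-min fair
rates in Bertsekas and Gallager (1992). Solving a Bellman equation by fixing
its values in order goes back to Dijkstra (1959). Tsitsiklis (1995) and
Vladimirsky (2008) develop stochastic versions, for problems in which an
optimal policy moves only to states with strictly better values. In the
present model a cell contains the very states that it closes, so these
states are handled together. Finally, the inequality used for uniqueness is
the contraction property on which AS rely. Both it and the monotone
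iteration in the Appendix are standard in dynamic programming (see Blackwell
(1965)).

\section{Conclusion}

Written in terms of prices, the Bellman equation of AS averages the market
price with the rational-expectations price. In this form, their hypothesis
delivers interiority directly, and with coarse beliefs a finite auction
delivers the solution. I close with a comment on the scope of the
result.\bigskip

\noindent\textit{The limit economy}

\noindent The convention in (\ref{limit}) matters. Suppose that one set
$\varepsilon=0$ outright, evaluated (\ref{forecast}) at pooled prices, and
let indifferent consumers absorb any supply. Under (\ref{condition}) and
with only rational consumers, both $r$ and the constant price $E[r]$ would
then clear the market. Corollary \ref{extras}$(iii)$ shows that the solution
of (\ref{limit}) is the only possible limit of interior equilibria as
$\varepsilon\rightarrow0$. Like the theorem of AS, Proposition \ref{main}
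makes no existence claim for a fixed $\varepsilon>0$.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Antler, Y. and R. Spiegler (2024), ``Competitive Markets with
Imperfectly Discerning Consumers,'' arXiv:2409.14885.

\item Bertsekas, D. and R. Gallager (1992), \textit{Data Networks}, 2nd
edition, Prentice Hall.

\item Blackwell, D. (1965), ``Discounted Dynamic Programming,''
\textit{Annals of Mathematical Statistics} 36, 226--235.

\item Dijkstra, E. W. (1959), ``A Note on Two Problems in Connexion with
Graphs,'' \textit{Numerische Mathematik} 1, 269--271.

\item Eyster, E. and M. Piccione (2013), ``An Approach to Asset Pricing
under Incomplete and Diverse Perceptions,'' \textit{Econometrica} 81,
1483--1506.

\item Harrison, J. M. and D. M. Kreps (1978), ``Speculative Investor
Behavior in a Stock Market with Heterogeneous Expectations,''
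\textit{Quarterly Journal of Economics} 92, 323--336.

\item Tsitsiklis, J. N. (1995), ``Efficient Algorithms for Globally Optimal
Trajectories,'' \textit{IEEE Transactions on Automatic Control} 40,
1528--1538.

\item Vladimirsky, A. (2008), ``Label-Setting Methods for Multimode
Stochastic Shortest Path Problems on Graphs,'' \textit{Mathematics of
Operations Research} 33, 821--838.
\end{list}

\section*{Appendix: Remaining Proofs}

\noindent{\large Corollary \ref{extras}}

\noindent $(i)$ An interior equilibrium of the limit economy solves
(\ref{auction}), whose only solution takes values in $[r^{\min},r^{\max}]$.

\noindent $(ii)$ Every singleton is a cell, so (\ref{auction}) gives
$h\geq(r+h)/2$. Hence $c-S<r\leq h\leq r^{\max}<c$, and $h$ is interior.
This was the only use of (\ref{condition}) in the proof of Proposition
\ref{main}.

\noindent $(iii)$ Let $g$ be an interior equilibrium for $\varepsilon>0$,
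and put $k=\max_\theta|g(\theta)-h(\theta)|$. By Lemma \ref{reveal} and
(\ref{midpoint}), $g$ satisfies (\ref{auction}) up to an error of at most
$\varepsilon$. The uniqueness argument now gives $k\leq\varepsilon+k/2$.
$\blacksquare$\bigskip

\noindent{\large Proposition \ref{general}}

\noindent By (\ref{midpoint}), the equilibrium equation is $h=Th$, where
\[
(Th)(\theta)=\max_{G\in\mathcal{G}}\sum_{\theta'}
\beta_G(\theta'\mid\theta)\,\frac{r(\theta')+h(\theta')}{2}.
\]
The map $T$ is monotone and continuous, and it sends
$[r^{\min},r^{\max}]^{\Theta}$ into itself. Its iterates from the constant
function $r^{\max}$ therefore decrease to a solution in that set.
Uniqueness, interiority, the Bellman equation and the bounds on $\bar q$
follow exactly as in the proof of Proposition \ref{main}. $\blacksquare$

\end{document}
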